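# SHARP OSCILLATION BOUNDS FOR A LINEARLY FOCUSING RELAXED CQ ALGORITHM WITH ALTERNATED INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbuisi, Shehu and Yao proved that their alternated inertial relaxed CQ algorithm converges weakly on consistent split feasibility problems in Hilbert spaces, when subgradients are bounded on bounded sets. We make this convergence quantitative. Suppose in addition that the half-spaces are linearly focusing with some constant $\kappa$, as happens when each constraint function takes a negative value, or that only one constraint is present ($\kappa=1$). Then, for every unit vector $v$, the sequence $\langle x_n,v\rangle$ makes $O(\kappa R^2/\varepsilon^2)$ jumps of size $\varepsilon$ and has finite $p$-variation for every $p>2$. Here $R$ measures the initial distance to the solution set. In $\mathbb R^d$ the iterates make $O(\kappa dR^2/\varepsilon^2)$ jumps in norm. The implied constants depend only on the parameters of the algorithm and a bound for the operator norm. Examples show that neither the exponent of $\varepsilon$ nor the factor $d$ can be improved, and that the $2$-variation can be infinite. For two constraints without the focusing assumption, no bound on the jumps holds.

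**Key Words and Phrases:** Split feasibility problem, relaxed CQ algorithm, alternated inertia, weak convergence, jump inequality, $p$-variation.

**2020 Mathematics Subject Classification:** 47J25, 65K10, 90C25, 26A45.

## 1. Introduction

Given a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces and closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$, the split feasibility problem (SFP) of Censor and Elfving [9] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}. \tag{1.1}$$
Its standard solver is Byrne's CQ algorithm [7, 8],
$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big). \tag{1.2}$$
For level sets of convex functions, Yang [25] replaced $C$ and $Q$ in (1.2) by half-spaces built from subgradients, so that both projections become explicit.

Alternated inertia, due to Mu and Peng [18], extrapolates at every second step only. It has been combined with relaxed CQ methods by Shehu and Gibali [21] and by Tan, Qin and Wang [22], among others. Ogbuisi, Shehu and Yao [19] combined it with a correction of Tseng's type [23] and a step size rule that needs neither $\|A\|$ nor a linesearch. Their main result [19, Theorem 3.4] is that the iterates converge weakly to a point of $\Omega$ when $\Omega\neq\emptyset$.

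Thus each measurement $\langle x_n,v\rangle$ settles eventually, but the theorem does not limit how often it swings first. Linear rates for CQ methods are known under an error bound coupling $C$, $Q$ and $A$ [24]. Without such a bound, projection methods need not converge in norm [13], even after averaging [4].

For martingales and ergodic averages, where rates are also unavailable, one bounds the number of $\varepsilon$-jumps instead; see Lépingle [16], Bourgain [5], and Avigad and Rute [1]. The closest results we know for general convex problems rely on compactness. Kohlenbach, Leuştean and Nicolae [15] bound the metastability of Fejér monotone sequences through a modulus of total boundedness. Descent trajectories of convex functions in $\mathbb R^d$ admit length bounds whose constants grow rapidly with $d$ [11, 12, 17]. We know of no dimension-free jump bound for general convex SFPs, even for (1.2).

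Our aim is to prove such a bound for the algorithm of [19]. Under the assumptions of [19] on the problem, we obtain the following.

1. If the half-spaces are linearly focusing, or only one constraint is present, then $\langle x_n,v\rangle$ makes $O(\varepsilon^{-2})$ jumps of size $\varepsilon$ and has finite $p$-variation for all $p>2$. In $\mathbb R^d$ there are $O(d\varepsilon^{-2})$ jumps in norm (Theorem 3.5 and Corollary 3.6). Linear focusing concerns $C$ and $Q$ separately, and implies neither norm convergence nor a rate.
2. The orders in $\varepsilon$ and in $d$ are each optimal, as is the restriction $p>2$ (Examples 4.2 and 4.3).
3. The additional hypothesis in item 1 cannot be omitted (Example 4.4).

As a by-product, weak convergence holds without the additional hypothesis on a larger parameter range than in [19].

## 2. Preliminaries

We write $t^+=\max\{t,0\}$. The projection onto a nonempty closed convex set $D$ is nonexpansive and satisfies $\langle x-P_Dx,P_Dx-y\rangle\ge0$ for $y\in D$. Taking $y=P_Dz$ gives
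$$\langle x-P_Dx,\,P_Dx-z\rangle\ge-\|x-P_Dx\|\operatorname{dist}(z,D)\quad\text{for all }x,z. \tag{2.1}$$

**Lemma 2.1.** ([8]) *For a nonempty closed convex set $D\subseteq H_2$, the operator $A^*(I-P_D)A$ is monotone and $\|A\|^2$-Lipschitz.*

**Lemma 2.2.** ([20]) *Let $D$ be a nonempty subset of a Hilbert space. If $\|u_n-z\|$ converges for each $z\in D$ and all weak sequential cluster points of $\{u_n\}$ lie in $D$, then $\{u_n\}$ has a weak limit in $D$.*

**Definition 2.3.** Let $\{a_n\}_{n\ge1}$ be a sequence in a normed space. Its *number of $\varepsilon$-jumps* $J_\varepsilon(\{a_n\})$ is the supremum of all $N$ for which there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N$ with $\|a_{n_k}-a_{m_k}\|\ge\varepsilon$ for every $k$. Its *$p$-variation* is
$$\operatorname{Var}_p(\{a_n\})=\sup_{N,\ n_0<\dots<n_N}\Big(\sum_{k=1}^N\|a_{n_k}-a_{n_{k-1}}\|^p\Big)^{1/p}.$$

A sequence is Cauchy exactly when $J_\varepsilon<\infty$ for all $\varepsilon>0$.

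The Hilbert–Schmidt operators between Hilbert spaces $H$ and $H'$ form a Hilbert space, with norm $\|\cdot\|_{HS}$. For $\sigma\in H'$ and $u\in H$, let $\sigma\otimes u$ be the operator $x\mapsto\langle u,x\rangle\sigma$. Then
$$\langle T,\sigma\otimes u\rangle=\langle Tu,\sigma\rangle,\qquad \langle\sigma\otimes u,\sigma'\otimes u'\rangle=\langle\sigma,\sigma'\rangle\langle u,u'\rangle. \tag{2.2}$$
The functional $\langle\cdot,v\rangle$ has Hilbert–Schmidt norm $\|v\|$, and the identity of $\mathbb R^d$ has Hilbert–Schmidt norm $\sqrt d$.

## 3. Main results

Our standing assumptions are those of [19]. We have $C=\{c\le0\}$, $Q=\{q\le0\}$ and $\Omega\ne\emptyset$. The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and weakly lower semicontinuous, with nonempty subdifferentials that are bounded on bounded sets.

Given $w_n$, pick $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and put
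$$C_n=\{x: c(w_n)+\langle\xi_n,x-w_n\rangle\le0\},\qquad Q_n=\{y: q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle\le0\}.$$
These sets contain $C$ and $Q$, respectively. Let $f_n=A^*(I-P_{Q_n})A$.

**Algorithm 3.1.** ([19], with a wider parameter range.)

**Initialization:** Take $x_0,x_1\in H_1$, $\tau_1>0$, $\mu\in(0,1)$, $\theta>0$ and $\alpha_n\ge0$ such that, for some $s$,
$$\theta(1+\alpha_n)\le s\ \text{ for all }n,\qquad 1\le s<\frac{2}{1+\mu^2}. \tag{3.1}$$
For $n=1,2,\dots$ perform the following steps.

**Step 1:** Put $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ for odd $n$.

**Step 2:** Put $y_n=P_{C_n}(w_n-\tau_nf_n(w_n))$.

**Step 3:** Put
$$x_{n+1}=(1-\theta)w_n+\theta y_n+\theta\tau_n\big(f_n(w_n)-f_n(y_n)\big),$$
$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\mu\|w_n-y_n\|}{\|f_n(w_n)-f_n(y_n)\|}\Big\},$$
with $\tau_{n+1}=\tau_n$ if the denominator vanishes.

We omit the stopping test, since the iteration is stationary once $w_n\in\Omega$. The range in [19] is $\theta\le1$, $\alpha_n\le\big(\frac{1-\mu}{1+\mu}\big)^2$. It satisfies (3.1) with $s=2(1+\mu^2)/(1+\mu)^2$.

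Our quantitative results need one of two conditions.

**(A)** There is $\kappa\ge1$ such that, for all $n$,
$$\operatorname{dist}(w_n,C)\le\kappa\operatorname{dist}(w_n,C_n),\qquad \operatorname{dist}(Aw_n,Q)\le\kappa\operatorname{dist}(Aw_n,Q_n).$$

**(B)** $C=H_1$ or $Q=H_2$. In this case we set $\kappa=1$.

**Remark 3.2.** Condition (A) is the *linear focusing* property of Bauschke and Borwein [3]. As in [3], it follows from a Slater point. Indeed, if $c(u)<0<c(w_n)$, then $w_n+t(u-w_n)\in C$ for $t=c(w_n)/(c(w_n)-c(u))$. Hence
$$\operatorname{dist}(w_n,C)\le\frac{c(w_n)\|w_n-u\|}{|c(u)|}=\frac{\|\xi_n\|\,\|w_n-u\|}{|c(u)|}\operatorname{dist}(w_n,C_n),$$
and the last fraction is bounded by Lemma 3.3(c) below. The same argument applies to $q$, whose Slater point need not lie in the range of $A$. The inequality for $C$ also holds, with $\kappa=m$, if $c=\operatorname{dist}(\cdot,C)^m$ and $m\ge1$. The same is true for $Q$.

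Fix $\Lambda\ge\max\{1,\tau_1\|A\|^2\}$. From now on, $K$ denotes positive constants that depend only on $\theta,\mu,s,\Lambda$ and may change from line to line. Put
$$h_n=w_n-y_n,\qquad g_n=\tau_n(f_n(w_n)-f_n(y_n)),\qquad \nu_n=w_n-\tau_nf_n(w_n)-y_n,$$
$$d_n=h_n-g_n=\nu_n+\tau_nf_n(y_n).$$
An alternated inertial step is a relaxation of the preceding step (compare [14]):
$$x_{n+1}=w_n-\theta d_n,\qquad w_{n+1}=w_n-s_nd_n, \tag{3.2}$$
where $s_n=\theta$ for odd $n$ and $s_n=\theta(1+\alpha_{n+1})$ for even $n$. Thus $\theta\le s_n\le s$. Finally, put
$$\rho_n=\operatorname{dist}(Ay_n,Q_n),\qquad r_n=(\|h_n\|^2+\tau_1\rho_n^2)^{1/2},$$
$$D_n(z)=\operatorname{dist}(z,C_n)+\sqrt{\tau_1}\operatorname{dist}(Az,Q_n).$$

**Lemma 3.3.** *The following statements hold, even if $C_n\supseteq C$ and $Q_n\supseteq Q$ are arbitrary closed convex sets.*

*(a) $\|d_n\|+D_n(w_n)\le Kr_n$.*

*(b) $\|w_{n+1}-z\|^2\le\|w_n-z\|^2+Kr_n(r_n+D_n(z))$ for every $z\in H_1$.*

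*(c) For $z\in\Omega$, the sequence $\|w_n-z\|$ is eventually nonincreasing, and*
$$\sup_n\|w_n-z\|^2+\sum_nr_n^2\le K\|w_1-z\|^2.$$

*Proof.* By Lemma 2.1, $\mu\tau_1/\Lambda\le\tau_n\le\tau_1$, $\|g_n\|\le\Lambda\|h_n\|$ and $\langle g_n,h_n\rangle\ge0$. Therefore $\|d_n\|\le Kr_n$ and $\|\nu_n\|\le\|d_n\|+\tau_1\|A\|\rho_n\le Kr_n$. Also $\operatorname{dist}(w_n,C_n)\le\|h_n\|$ and $\operatorname{dist}(Aw_n,Q_n)\le\rho_n+\|A\|\|h_n\|$. This proves (a).

For any $z\in H_1$, (2.1) gives
$$\langle\nu_n,y_n-z\rangle\ge-\|\nu_n\|\operatorname{dist}(z,C_n),\qquad \langle f_n(y_n),y_n-z\rangle\ge\rho_n^2-\rho_n\operatorname{dist}(Az,Q_n).$$
Expanding the square by means of (3.2), we obtain
$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-s_n\big(2\langle d_n,h_n\rangle-s_n\|d_n\|^2\big)-2s_n\tau_n\rho_n^2+Kr_nD_n(z). \tag{3.3}$$
This implies (b).

For (c), let $z\in\Omega$, so that $D_n(z)=0$. Fix $\mu'>\mu$ with $s(1+\mu'^2)<2$. Call $n$ *good* if $\|g_n\|\le\mu'\|h_n\|$, and *bad* otherwise. For good $n$, using $s_n\le s$ and $s\ge1$,
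$$2\langle d_n,h_n\rangle-s_n\|d_n\|^2\ge(2-s)\|h_n\|^2+2(s-1)\langle g_n,h_n\rangle-s\|g_n\|^2\ge(2-s-s\mu'^2)\|h_n\|^2.$$
With $\gamma=\theta\min\{2-s-s\mu'^2,\,2\mu/\Lambda\}$, inequality (3.3) then yields
$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-\gamma r_n^2. \tag{3.4}$$

For bad $n$ we have $\tau_{n+1}<(\mu/\mu')\tau_n$. So at most $\log(\Lambda/\mu)/\log(\mu'/\mu)$ indices are bad. For every $n$, the relations $z\in C_n$ and $f_n(z)=0$ give $\|y_n-z\|\le(1+\Lambda)\|w_n-z\|$, whence $r_n\le K\|w_n-z\|$. By (3.4) and (b), the quantity
$$\|w_n-z\|^2+\gamma\sum_{j<n}r_j^2$$
does not increase at good steps and grows by a factor of at most $K$ at bad steps. This proves (c). □

The next lemma is the core of the paper. Testing a Fejér inequality at other points of the trajectory is an idea used by Bruck [6] and in the theory of self-contracted curves [11, 17]. There the objective decreases along the trajectory. Here the levels $V_n$ may rise and fall arbitrarily, and we argue by induction over their excursions.

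**Lemma 3.4.** *Let $z,u_1,u_2,\dots$ be points of a Hilbert space $H$, let $V_n\in\mathbb R$, and let $e_n\ge0$ be summable. Suppose that, for every $n$,*
$$\|u_{n+1}-u\|^2\le\|u_n-u\|^2+e_n$$
*holds for $u=z$ and for every $u=u_m$ with $V_m\le V_n$. Put $B=\|u_1-z\|^2+\sum_ne_n$. Then, for every Hilbert–Schmidt operator $T:H\to H'$ and all $1\le n_0<\dots<n_N$,*
$$\sum_{k=1}^N\|T(u_{n_k}-u_{n_{k-1}})\|\le15\,\|T\|_{HS}\sqrt{NB}. \tag{3.5}$$

*Proof.* Note that $\|u_n-z\|^2\le B$ for all $n$. Let $M=n_N+1$. We close up the trajectory by defining or redefining
$$u_0=u_M=z,\qquad e_0=\|u_1-z\|^2,\qquad e_{M-1}=B,$$
and by taking $V_0,V_M$ smaller than $V_1,\dots,V_{M-1}$. Then $\sum_{n=0}^{M-1}e_n\le2B$. For $0\le n<M$ and $0\le m\le M$ we have
$$\psi_n(m):=\|u_n-u_m\|^2-\|u_{n+1}-u_m\|^2+e_n\ge0\quad\text{whenever }V_m\le V_n. \tag{3.6}$$
Breaking ties preserves (3.6), so we may assume that $V_0,\dots,V_M$ are distinct. Write $\Delta_n=u_{n+1}-u_n$. Taking $m=n$ in (3.6) shows that $\|\Delta_n\|^2\le e_n$.

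Call $n_0,\dots,n_N$ the *marks*. On each block $n_{k-1}\le n<n_k$, let $\sigma_n$ be one fixed vector in the unit ball of $H'$ with
$$\langle T(u_{n_k}-u_{n_{k-1}}),\sigma_n\rangle=\|T(u_{n_k}-u_{n_{k-1}})\|.$$
Put $\sigma_n=0$ for all other $n$. Thus $\sigma_n=\sigma_{n-1}$ unless $n$ is a mark. Define
$$S(a,b)=\sum_{n=a}^{b-1}\sigma_n\otimes\Delta_n,\qquad E(a,b)=\sum_{n=a}^{b-1}e_n.$$
By (2.2), the left side of (3.5) equals $\langle T,S(0,M)\rangle$.

For $0\le a<b\le M$, call the open interval $(a,b)$ an *excursion* if $\max\{V_a,V_b\}\le V_n$ for all $a<n<b$. We claim that an excursion containing exactly $k\ge1$ marks satisfies
$$\|S(a,b)\|_{HS}^2\le37(2k-1)E(a,b). \tag{3.7}$$
The interval $(0,M)$ is an excursion with $N+1$ marks. So the claim gives $\|S(0,M)\|_{HS}^2\le74(2N+1)B\le222NB$, and (3.5) follows.

We prove (3.7) by induction on $k$. Put $E=E(a,b)$. Summing (3.6) with $m=a$ gives
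$$\|u_n-u_a\|^2\le E\qquad(a\le n\le b). \tag{3.8}$$
Let $t\le t'$ be the first and last marks in $(a,b)$, and let $m$ minimize $V_n$ over $t\le n\le t'$. Let $a'$ be the largest index in $[a,t]$ with $V_{a'}\le V_m$. Let $b'$ be the smallest index in $[t',b]$ with $V_{b'}\le V_m$. Both exist because $(a,b)$ is an excursion, and
$$\max\{V_a,V_{a'},V_{b'},V_b\}\le V_m\le V_n\qquad(a'<n<b'). \tag{3.9}$$
Since $\sigma_n$ is constant on $[a,t)$ and on $[t',b)$,
$$S(a,b)=S(a',b')+U,\qquad U=\sigma_a\otimes(u_{a'}-u_a)+\sigma_{b-1}\otimes(u_b-u_{b'}).$$
By (3.8), $\|U\|_{HS}\le3\sqrt E$.

Let $i,j\in\{a,a',b',b\}$. By (3.6) and (3.9), $\psi_n(i)\ge0$ for $a'<n<b'$. By telescoping and (3.8), the sum of these numbers is at most $5E$. The same holds for $j$. Moreover,
$$2\langle\Delta_n,u_i-u_j\rangle=\psi_n(i)-\psi_n(j).$$
Estimating the term $n=a'$ by the Cauchy–Schwarz inequality, we get
$$\sum_{n=a'}^{b'-1}|\langle\Delta_n,u_i-u_j\rangle|\le2E+5E=7E.$$
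By (2.2), $|\langle S(a',b'),U\rangle|\le14E$. Consequently
$$\|S(a,b)\|_{HS}^2\le\|S(a',b')\|_{HS}^2+37E. \tag{3.10}$$

If $k=1$, then $a'=m=b'$ and (3.7) follows.

Let $k\ge2$, and write $S(a',b')=S(a',m)+S(m,b')$. If $m=t$, then $a'=m$ and the first term vanishes. Otherwise $a'<t<m$, and by (3.9) the interval $(a',m)$ is an excursion that contains $t$ but not $t'$. Symmetrically, either the second term vanishes, or $(m,b')$ is an excursion that contains $t'$ but not $t$.

The one or two excursions so obtained are disjoint. Their numbers of marks $k_i$ satisfy $1\le k_i\le k-1$ and $\sum k_i\le k$, so $\sum(2k_i-1)\le2k-2$. The induction hypothesis and the Cauchy–Schwarz inequality give
$$\|S(a',b')\|_{HS}^2\le37(2k-2)E.$$
Together with (3.10), this proves (3.7). □

**Theorem 3.5.** *Under the standing assumptions, let $\{x_n\}$ be produced by Algorithm 3.1, and put $R=\operatorname{dist}(w_1,\Omega)+\|w_1-x_1\|$.*

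*(i) The sequence $\{x_n\}$ has a weak limit in $\Omega$.*

*(ii) Suppose that (A) or (B) holds. Then, for every Hilbert–Schmidt operator $T$ defined on $H_1$ and all $1\le n_0<\dots<n_N$,*
$$\sum_{k=1}^N\|T(x_{n_k}-x_{n_{k-1}})\|\le K\,R\,\|T\|_{HS}\sqrt{\kappa N}, \tag{3.11}$$
*where $K$ depends only on $\theta,\mu,s$ and $\Lambda$.*

*Proof.* Let $z=P_\Omega w_1$. By (3.2), $\|x_{n+1}-w_{n+1}\|\le2\|d_n\|$. Lemma 3.3 therefore gives
$$\sum_nr_n^2+\sum_n\|x_n-w_n\|^2\le KR^2. \tag{3.12}$$

(i) The sequence $\{w_n\}$ is bounded, and hence so are $\{\xi_n\}$ and $\{\zeta_n\}$. We have
$$c(w_n)\le\|\xi_n\|\operatorname{dist}(w_n,C_n),\qquad q(Aw_n)\le\|\zeta_n\|\operatorname{dist}(Aw_n,Q_n).$$
Both right sides tend to zero by Lemma 3.3(a) and (3.12). By weak lower semicontinuity, every weak sequential cluster point of $\{w_n\}$ lies in $\Omega$. Lemmas 3.3(c) and 2.2 show that $\{w_n\}$ has a weak limit in $\Omega$. By (3.12), $\{x_n\}$ has the same weak limit.

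(ii) We first find numbers $V_n$ such that
$$V_m\le V_n\quad\Longrightarrow\quad D_n(w_m)\le\kappa D_n(w_n). \tag{3.13}$$
Under (A), take $V_n=D_n(w_n)$. Then (3.13) follows from
$$D_n(w_m)\le\operatorname{dist}(w_m,C)+\sqrt{\tau_1}\operatorname{dist}(Aw_m,Q)\le\kappa V_m.$$
Under (B) with $Q=H_2$, take $V_n=c(w_n)$. If $\xi_n=0$, then $C_n=H_1$ and $D_n\equiv0$. Otherwise, for $V_m\le V_n$, the subgradient inequality gives
$$D_n(w_m)=\frac{(c(w_n)+\langle\xi_n,w_m-w_n\rangle)^+}{\|\xi_n\|}\le\frac{c(w_m)^+}{\|\xi_n\|}\le\frac{c(w_n)^+}{\|\xi_n\|}=D_n(w_n).$$
If $C=H_1$, the same argument works with $V_n=q(Aw_n)$.

By (3.13), Lemma 3.3(a),(b) and $D_n(z)=0$, Lemma 3.4 applies to $u_n=w_n$ with $e_n=K\kappa r_n^2$. By (3.12), $B\le K\kappa R^2$. This proves (3.11) for $\{w_n\}$. Passing to $\{x_n\}$ adds at most
$$2\|T\|_{HS}\sum_{k=0}^N\|x_{n_k}-w_{n_k}\|\le KR\,\|T\|_{HS}\sqrt{N+1},$$
again by (3.12). □

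**Corollary 3.6.** *Under the hypotheses of Theorem 3.5(ii), for all $\varepsilon>0$ and $p>2$,*
$$J_\varepsilon(\{Tx_n\})\le\frac{K\kappa R^2\|T\|_{HS}^2}{\varepsilon^2},\qquad \operatorname{Var}_p(\{Tx_n\})\le K\Big(\frac p{p-2}\Big)^{1/p}\sqrt\kappa\,R\,\|T\|_{HS}.$$
*In particular, $J_\varepsilon(\{\langle x_n,v\rangle\})\le K\kappa R^2/\varepsilon^2$ for every unit vector $v$. If $H_1=\mathbb R^d$, then $J_\varepsilon(\{x_n\})\le K\kappa dR^2/\varepsilon^2$.*

*Proof.* Applying (3.11) to the endpoints of $N$ jumps gives $N\varepsilon\le M\sqrt N$, where $M=KR\|T\|_{HS}\sqrt{2\kappa}$. This is the first estimate. It shows that the $j$-th largest increment along any increasing sequence of indices is at most $M/\sqrt j$. The second estimate follows from $\sum_jj^{-p/2}\le p/(p-2)$. □

**Remark 3.7.** Every problem satisfying the standing assumptions can be rewritten so that (B) holds. Replace $c$ by $\max\{c,q\circ A\}$, and then $q$ by $-1$ and $A$ by $0$. The solution set is unchanged. On this formulation, Algorithm 3.1 satisfies the bounds above with $\kappa=\Lambda=1$, so the constants do not depend on the problem.

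We next treat the multiple-sets problem [10], whose solution set is
$$\Omega'=\{x: c_i(x)\le0\ (1\le i\le t),\ \ q_j(Ax)\le0\ (1\le j\le t')\}.$$
Each function is assumed to satisfy the conditions imposed on $c$ and $q$. Let $C_{i,n}$ and $Q_{j,n}$ be the corresponding half-spaces at $w_n$ and $Aw_n$. For weights $l_i,\lambda_j>0$, Algorithm 3.5 of [19] is Algorithm 3.1 with $P_{C_n}$ replaced by $I$ and with
$$f_n=\sum_il_i(I-P_{C_{i,n}})+\sum_j\lambda_jA^*(I-P_{Q_{j,n}})A. \tag{3.14}$$

**Theorem 3.8.** *If $\Omega'\neq\emptyset$ and (3.1) holds, this algorithm converges weakly to a point of $\Omega'$. If each constraint also satisfies its inequality in (A), then (3.11) and Corollary 3.6 hold with $\Omega'$ in place of $\Omega$ and*
$$\Lambda=\max\Big\{1,\ \tau_1\Big(\sum_il_i+\|A\|^2\sum_j\lambda_j\Big)\Big\}.$$

*Proof.* Give $H_1^t\times H_2^{t'}$ the inner product with weights $l_i,\lambda_j$, and put $\tilde Ax=(x,\dots,x,Ax,\dots,Ax)$. Let $\tilde Q$ be the product of the constraint sets and $\tilde Q_n$ the product of their half-spaces. Then (3.14) equals $\tilde A^*(I-P_{\tilde Q_n})\tilde A$, and $\tau_1\|\tilde A\|^2\le\Lambda$. Hence Lemma 3.3 applies with $C=C_n=H_1$.

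The proof of Theorem 3.5(i) now applies to each constraint separately. The inequalities in (A) for the factors imply (A) for the product, so the proof of part (ii) is unchanged. □

## 4. Examples

This section shows in which respects Theorem 3.5(ii) is optimal. We make no such claim for $K$, for the dependence on $\kappa$, or for the range (3.1).

We first construct problems with prescribed trajectories. The idea of steering an orbit through successive small rotations, on ever slower time scales, comes from Baillon [2] and Hundal [13].

**Lemma 4.1.** *Let $b_0,b_1,\dots$ be distinct unit vectors in $H_1$ with*
$$0\le\langle b_{k-1},b_m\rangle\le\langle b_{k-1},b_k\rangle\langle b_k,b_m\rangle\qquad(1\le k\le m). \tag{4.1}$$
*Fix any parameters allowed in Algorithm 3.1, and let $H_2=H_1\times\mathbb R$, $Ax=(x,0)$ and $c\equiv-1$. There is a convex $1$-Lipschitz function $F\ge0$ with $F(0)=0$ such that, for $q(x,t)=F(x)-t$ and $x_0=x_1=b_0$, the iterates satisfy*
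$$x_{n_k}\in[\tfrac12,1]\,b_k$$
*for some indices $1=n_0<n_1<\cdots$. These indices can be made to grow as fast as we wish.*

In these problems $R\le1$, and both $c$ and $q$ take negative values. Condition (B) holds. Condition (A) also holds, with $\kappa=\sqrt2$, because $\operatorname{dist}(Ax,Q)\le F(x)$ and $\|\zeta_n\|\le\sqrt2$.

*Proof. Step 1: a polygon.* Join consecutive $b_k$ by shortest arcs of the unit sphere. Each arc has angle at most $\pi/2$. Every forward tangent to the $k$-th arc is a nonnegative combination of $b_k$ and $\langle b_{k-1},b_k\rangle b_k-b_{k-1}$. By (4.1), it has nonnegative inner product with each $b_m$, $m\ge k$, and hence with every later point of the path.

Subdivide the arcs by points $a_0=b_0,a_1,\dots$, including all the $b_k$, so that the successive angles $\varphi_i>0$ satisfy $\sum\varphi_i^2\le\frac12$. Put $z_i=\big(\prod_{j=1}^i\cos^2\varphi_j\big)a_i$. The norms $\|z_i\|$ decrease strictly and lie in $[\frac12,1]$. If $t_i$ is the incoming unit tangent at $a_i$, then
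$$z_i-z_{i-1}=\|z_{i-1}\|\big(\sin\varphi_i\,t_i-\cos\varphi_i(1-\cos\varphi_i)\,a_i\big).$$
For $z\in\{0,z_{i+1},z_{i+2},\dots\}$ we have $\langle t_i,z-z_i\rangle\ge0$ and $\langle a_i,z_i-z\rangle\ge\|z_i\|-\|z_{i+1}\|>0$. Write $z_i-z_{i-1}=\ell_iu_i$ with $\ell_i>0$ and $\|u_i\|=1$. It follows that there is $\beta_i\in(0,1]$ with
$$\langle u_i,z-z_i\rangle\ge\beta_i\qquad(z\in\{0,z_{i+1},z_{i+2},\dots\}). \tag{4.2}$$

*Step 2: the function.* We take
$$F=\max\{0,\sup_iL_i\},\qquad L_i(x)=\varepsilon_i\big(\eta_i-\langle u_i,x-z_i\rangle\big),$$
with $\eta_i>0$ and decreasing slopes $\varepsilon_i>0$, starting from $\varepsilon_1=\min\{1,\sqrt{\mu/\tau_1}\}$. Put $\gamma_i=\tau_1\varepsilon_i^2/(1+\varepsilon_i^2)<\mu$.

Suppose that $\tau_n=\tau_1$ and $F=L_i>0$ near $w_n$. Then $\tau_1f_n(x)=-\gamma_i\varepsilon_i^{-1}L_i(x)^+u_i$. Hence $\tau_{n+1}=\tau_1$, the step $w_{n+1}-w_n$ is a positive multiple of $u_i$, and
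$$L_i(w_{n+1})=\big(1-s_n\gamma_i(1-\gamma_i)\big)L_i(w_n). \tag{4.3}$$
The factor lies in $\big(\frac12,\,1-\theta\gamma_i(1-\gamma_i)\big]$.

Let $N_0=1$. Given $\varepsilon_i$ and $N_{i-1}$, choose an even $N_i>N_{i-1}$. Let $\pi_i$ be the product of the factors in (4.3) over $N_{i-1}\le n<N_i$, and set
$$\eta_i=\frac{\ell_i\pi_i}{1-\pi_i},\qquad \varepsilon_{i+1}=\frac{\varepsilon_i\eta_i}{\ell_{i+1}}.$$
Since $\pi_i(\ell_i+\eta_i)=\eta_i$, the steps (4.3) lead exactly from $z_{i-1}$ at time $N_{i-1}$ to $z_i$ at time $N_i$. Let $\delta_i>0$ be the length of the last of these steps. As $N_i\to\infty$ we have $\eta_i\to0$. So every sufficiently large $N_i$ gives
$$\eta_i\le\beta_i,\qquad \varepsilon_{i+1}\le\varepsilon_i/3,$$
and, if $i\ge2$, also $\eta_i\le\delta_{i-1}$ and $3\varepsilon_{i+1}\le\varepsilon_{i-1}\eta_{i-1}$. By (4.2), $F(0)=0$. Thus $F$ is finite, convex and $1$-Lipschitz.

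*Step 3: verification.* An intended iterate with $N_{i-1}\le n<N_i$ has the form $w=z_i-\lambda u_i$ with $\delta_i\le\lambda\le\ell_i$. So $L_i(w)=\varepsilon_i(\eta_i+\lambda)$. The other functions satisfy the following bounds.

- For $j\le i-2$, (4.2) gives $L_j(w)\le0$.
- Since $L_{i-1}(z_{i-1})=\varepsilon_i\ell_i$ and $L_{i-1}(z_i)\le0$, we have $L_{i-1}(w)\le\varepsilon_i\lambda$.
- We have $L_{i+1}(w)\le\varepsilon_{i+1}(\eta_{i+1}+\ell_{i+1}+\lambda)\le\varepsilon_i\eta_i+\frac23\varepsilon_i\lambda$.
- For $j\ge i+2$, we have $L_j(w)\le3\varepsilon_{i+2}\le\varepsilon_i\eta_i$.

All the $L_j$ are $1$-Lipschitz, so $F=L_i>0$ near $w$. By induction the algorithm follows the intended path. Since $N_i$ is even for $i\ge1$, we get $x_{N_i}=w_{N_i}=z_i$. □

Below, $e_0,e_1,\dots$ is the standard basis of $\ell^2$.

**Example 4.2.** *The exponent $2$ is optimal, and the $2$-variation can be infinite.* Put
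$$a_k=t_ke_0+e_1+\dots+e_k+\tfrac12e_{k+1}\qquad(k\ge0),$$
where $t_k=\frac14$ for odd $k$ and $t_k=0$ for even $k$. Then $\|a_k\|^2=k+\frac14+t_k^2$, and $\langle a_k,a_m\rangle=k+\frac12+t_kt_m$ for $k<m$.

Let $1\le k<m$. The product $\langle a_{k-1},a_m\rangle\|a_k\|^2$ is at most $(k-\frac12)(k+\frac5{16})$ for odd $k$, and at most $(k-\frac7{16})(k+\frac14)$ for even $k$. In both cases it is at most
$$k^2-\tfrac14\le\langle a_{k-1},a_k\rangle\langle a_k,a_m\rangle.$$
So $b_k=a_k/\|a_k\|$ satisfies (4.1).

For the resulting problem, $\langle x_{n_k},e_0\rangle$ is $0$ for even $k$ and at least $1/(8\sqrt{k+1})$ for odd $k$. Consequently, for all $N\ge1$ and $\varepsilon>0$,
$$\sum_{k=1}^N|\langle x_{n_k}-x_{n_{k-1}},e_0\rangle|\ge\frac{\sqrt N}{12},\qquad J_\varepsilon(\{\langle x_n,e_0\rangle\})\ge\frac1{64\varepsilon^2}-2,$$
and $\operatorname{Var}_2(\{\langle x_n,e_0\rangle\})=\infty$. Since the $n_k$ can grow arbitrarily fast, the hypotheses of Theorem 3.5(ii) imply no rate of convergence for $\langle x_n,e_0\rangle$.

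**Example 4.3.** *The factor $d$ is optimal.* The choice $b_k=e_k$ satisfies (4.1) and gives $\|x_{n_k}-x_{n_{k-1}}\|\ge\frac12$ for all $k$. So $\|T\|_{HS}$ cannot be replaced by the operator norm in (3.11).

Now keep only the finitely many $L_i$ used before time $n_{d-1}$. They depend only on the first $d$ coordinates. This gives a problem in $\mathbb R^d$ with $R\le1$, $\kappa=1$ and $J_{1/2}(\{x_n\})\ge d-1$.

**Example 4.4.** *The standing assumptions alone give no bound on the jumps.* Let $\Phi:(0,1]\to(0,\infty)$ be arbitrary, and take $\theta=1$, $\alpha_n=0$, $\tau_1=\mu=\frac12$. We construct a problem, a choice of subgradients and a unit vector $v$ such that
$$J_\varepsilon(\{\langle x_n,v\rangle\})\ge\Phi(\varepsilon)\quad\text{along a sequence }\varepsilon\to0. \tag{4.4}$$
For $\Phi(\varepsilon)=e^{1/\varepsilon}$, the $p$-variation is then infinite for every $p<\infty$.

Identify $\mathbb R^2$ with the complex plane. Let $H_1=H_2=\mathbb R^2\times\ell^2$, $A=I$, and
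$$c(a,z)=G(a)+\|z^+\|,\qquad q(a,z)=G(-a)+\|z^+\|,$$
where $z^+$ is taken coordinatewise and $G$ is convex with $0\le G(a)\le|a|^5$. These functions are bounded on bounded sets and vanish at $0$, so the standing assumptions hold. Start from $x_0=x_1=(1,0)$ and write $w_n=x_n=(a_n,z_n)$. We have $\tau_n=\frac12$, and every index is good.

At step $n$ we use subgradients whose $\ell^2$-component is $0$ or $e_n$. In the second case we call the constraint *muted*. Both choices are legitimate. Indeed, $x_n-x_{n+1}$ is a nonnegative combination of $\xi_n$ and $\zeta_n$, so by induction $z_n\le0$ and its coordinates of index at least $n$ vanish. Moreover, (3.4) at the solution $(0,z_n)$ gives $|a_{n+1}|\le|a_n|$.

*Step 1: many turns at one scale.* For $k\ge1$, define the sublinear function
$$\omega_k(re^{i\varphi})=\max\Big\{re^{-k\pi},\ \max_{0\le\psi\le\pi}re^{-k\psi}\big(\cos(\varphi-\psi)-k\sin(\varphi-\psi)\big)\Big\}.$$
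It is positive away from $0$. The function $e^{kt}(\cos t-k\sin t)$ has derivative $-(1+k^2)e^{kt}\sin t$, so its maximum on $[-\pi,\pi]$ is $1$. Hence, for $0\le\varphi\le\pi$, we have $\omega_k(re^{i\varphi})=re^{-k\varphi}$, and $e^{-k\varphi}e^{i\varphi}(1-ik)$ is a subgradient there.

Suppose that on the disc $|a|<\rho$ the function $G$ equals $\delta\omega_k^5$, with $\delta>0$, and is $(1/k)$-Lipschitz. Let $0<|a_n|<\rho$. If $\operatorname{Im}a_n\ge0$, use the resulting subgradient for $c$ and mute $q$. Otherwise use the corresponding subgradient for $q$ and mute $c$. In both cases, projection onto the unmuted half-space displaces $a_n$ by
$$-\frac{(1-ik)\,a_n}{5(1+k^2)}.$$

Both half-spaces lie within $|a_n|/k$ of $x_n$. Thus $f_n(x_n)$, $f_n(y_n)$ and $\nu_n$ are $O(|a_n|/k)$, with absolute constants. Those among them that are parallel to the muted subgradient have planar component $O(|a_n|/k^2)$. Up to such an error, $a_{n+1}-a_n$ is the displacement above when $q$ is muted. It is one quarter of that displacement when $c$ is muted, because then $f_n$ depends only on the planar component and $f_n(x_n-\frac12f_n(x_n))=\frac12f_n(x_n)$. Therefore
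$$a_{n+1}=a_n\Big(1+\frac{i\lambda_n}{k}+O(k^{-2})\Big),\qquad\lambda_n\in\{\tfrac15,\tfrac1{20}\}.$$

Over $\lceil k^{3/2}\rceil$ steps, the modulus changes by a factor $1+O(k^{-1/2})$. For large $k$, the argument advances by at least a fixed multiple of $\sqrt k$, in increments $O(1/k)$. So if initially $|a_n|\ge\rho/2$, then $\operatorname{Re}a_n$ makes any prescribed number of $(\rho/2)$-jumps, provided $k$ is large enough in terms of that number.

*Step 2: infinitely many scales.* For $\eta>0$, let $\chi_\eta(t)=t^5$ if $t\ge\eta$, and $\chi_\eta(t)=(5\eta^4t-4\eta^5)^+$ if $0\le t\le\eta$. This function is convex, nondecreasing, at most $t^5$, and zero near $0$. Where it is positive, $t\chi_\eta'(t)\ge5\chi_\eta(t)$.

Start with $G_0=0$ and $m=1$. Suppose that $G_{j-1}\le|\cdot|^5$ is the maximum of $0$ and finitely many functions $\delta\chi_\eta\circ\omega_k$. Suppose also that $x_1,\dots,x_m$ is a run for $G_{j-1}$, with $a_m\ne0$ and $G_{j-1}(\pm a_n)>0$ for $n<m$. Make the following choices in order.

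- Choose $0<\rho\le\min\{|a_m|,1/j\}$ so that $G_{j-1}=0$ on $|a|\le\rho$.
- Choose $k$ so that Step 1 produces at least $\Phi(\rho/2)$ jumps.
- Choose $\delta>0$ so small that $\delta\omega_k^5$ is at most $|\cdot|^5$, is $(1/k)$-Lipschitz on the unit disc, and is smaller than $G_{j-1}$ at $\pm a_n$ for $n<m$.

Continue the run for $G'=\max\{G_{j-1},\delta\omega_k^5\}$ without muting, using subgradients of pieces that attain the maximum. If this were continued indefinitely, Theorem 3.5(i) would give $a_n\to0$. Each such subgradient $\xi$ of $G'$ at $a$ satisfies $\langle\xi,a\rangle\ge5G'(a)$, so both half-spaces lie within $|a_n|/5$ of $x_n$. Hence
$$|a_{n+1}-a_n|\le\tfrac32\|x_n-y_n\|\le\tfrac32\cdot\tfrac3{10}|a_n|<\tfrac12|a_n|.$$
The run therefore reaches a point with $\rho/2\le|a_n|<\rho$. From there, apply Step 1.

Finally, choose $\eta>0$ below all the values $\omega_k(\pm a_n)$ met so far, and put $G_j=\max\{G_{j-1},\delta\chi_\eta\circ\omega_k\}$. This function agrees with $G'$ near those points, so the induction continues.

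Let $G=\sup_jG_j$. Later stages only increase the function and leave its values at the earlier points $\pm a_n$ unchanged. All the chosen subgradients thus remain valid for $G$, and the whole sequence is a run of Algorithm 3.1. It satisfies (4.4) with $v=(1,0)$.
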